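\documentclass[aps,prb,onecolumn,amsmath,10pt,amssymb]{revtex4}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left[#1\right]_{\mathrm{av}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Fc}{F_{\mathrm{cav}}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The sign of finite size corrections to ferromagnets on Erd\H{o}s-R\'enyi random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the finite size corrections to the free energy of a disordered ferromagnet on a sparse random graph have a definite sign. If the number of sites is Poisson with mean $N$, the derivative of the free energy density with respect to $N$ is proportional to the mean error of the cavity formula, evaluated with exact free energy shifts. We prove that this error has the same sign on every finite graph in the following cases: Ising and Potts ferromagnets in aligned fields and the attractive lattice gas, at all temperatures, and the Random Field Ising Model at zero temperature. In these cases the free energy density is non-decreasing in $N$, at every size and in every phase. The proof at positive temperature represents the free energy as a limit of matrix ranks, and also yields Ingleton's inequality as a correlation inequality. For the Ising model with fields of both signs at positive temperature we obtain the sign only on graphs whose loops share no link, which is enough for each term of the one-loop series.
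\end{abstract}

\maketitle

\section{Introduction}

Diluted mean field models are solved on infinite trees and simulated on finite graphs, which contain loops. For an Erd\H{o}s-R\'enyi (ER) graph with $N$ sites and mean connectivity $z$, Ferrari \textit{et al.}~\cite{Ferrari} computed the difference with the replica and cavity methods. In the replica symmetric phase they found a free energy density $f_0+f_1/N+o(1/N)$, with
\begin{equation}
f_1=\Big(z-\frac{z^2}{2}\Big)\phi_0^a-\frac z2\phi_1^a-\frac{z^2}{2}(\phi_2^a-2\phi_1^a)+\sum_{L\ge3}\frac{z^L}{2L}\big[\phi_L^c-L(\phi_L^a-\phi_{L-1}^a)\big].
\label{eq:f1}
\end{equation}
Here $\phi^a_L$ and $\phi^c_L$ are the mean free energies of open and closed chains with $L$ links, whose sites receive independent cavity fields. A similar series exists for random regular graphs~\cite{RRG}.

Each bracket in Eq.~\eqref{eq:f1} is a difference of nearly equal quantities, and its sign is not apparent. This suggests a question: \emph{do loops always lower the free energy of a ferromagnet?} We would like an answer at every size, including the critical region and the ordered phase of the Random Field Ising Model (RFIM), where no $1/N$ law is expected. There are two obstacles.
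\begin{itemize}
\item At fixed $N$ the sign of $f_1$ depends on a convention. The mean number of links is $z(N-1)/2$, so adding a constant $c$ to the energy of each link shifts $f_1$ by $-zc/2$.
\item The interpolation method, which shows that finite spin glasses lie above their infinite volume free energy~\cite{GT,FL}, produces an alternating series of overlaps when applied to a diluted ferromagnet~\cite{DSG}.
\end{itemize}

The cavity derivation of Eq.~\eqref{eq:f1} shows how to remove the first obstacle. In that derivation a finite graph differs from an infinite one in two ways: it has loops, and its chains of length $L$ are depleted by a factor $1-L(L+1)/2N$. The depletion disappears if the number of sites is Poisson distributed. Every tree then occurs with exactly its infinite volume density, and the whole correction is due to loops.

In this ensemble we reduce the question to an inequality on a single graph: the cavity estimate of the free energy, computed from the exact costs of removing sites and links, is at least the true free energy. We prove this inequality on all graphs for Ising and Potts ferromagnets in aligned fields, for the attractive lattice gas, and for the RFIM at zero temperature. It follows that in these models the free energy density approaches its limit monotonically from below. For the RFIM at positive temperature we prove the inequality only when no two loops share a link.

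The closest result we know is due to De Sanctis and Guerra~\cite{DSG}. For the Ising ferromagnet in zero field they proved subadditivity of the entropy at zero temperature, and a bound by the paramagnetic free energy. Dembo and Montanari~\cite{DM} identified $f_0$ in a uniform field. Coja-Oghlan \textit{et al.}~\cite{CO} determined $\log Z$ up to $o(1)$, in distribution, in the zero field paramagnet. In a field and in the ordered phase they describe the fluctuations around the finite size mean, which is the quantity studied here. On a given graph, Ruozzi~\cite{Ru1,Ru2} proved that the Bethe free energy is an upper bound for ferromagnets. Our inequality does not follow from his, as an example in Section~\ref{sec:model} shows. We have not found the inequality, the monotonicity, or the rank representation behind them in the literature.

Section~\ref{sec:model} introduces the models and states the two theorems. Section~\ref{sec:cavity} derives the monotonicity from the inequality and compares it with Eq.~\eqref{eq:f1}. Section~\ref{sec:rank} proves the inequality in aligned fields, and Section~\ref{sec:rfim} treats the RFIM. Three computations are left to the appendices.

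\section{The model}
\label{sec:model}

On a finite simple graph $G$ we consider the Ising Hamiltonian
\begin{equation}
\cH=-\sum_{ij\in G}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad \sigma_i=\pm1,\quad J_{ij}\ge0 .
\end{equation}
The $q$-state Potts model is obtained by using $\delta_{s_i,s_j}$ and $\delta_{s_i,1}$ in place of $\sigma_i\sigma_j$ and $\sigma_i$. The lattice gas uses $n_in_j$ and $n_i$, with $n_i\in\{0,1\}$. The couplings are always non-negative. The free energy is $F(G)=-\beta^{-1}\log Z(G)$, and $F(G)=\min\cH$ at $\beta=\infty$.

Let $G-ij$ be the system without the link $ij$, and $G-i$ the system without the site $i$, its field and its links. With $\Delta F_X=F(G)-F(G-X)$, the cavity formula~\cite{MP} and its error are
\begin{equation}
\Fc(G)=\sum_i\Delta F_i-\sum_{ij\in G}\Delta F_{ij},\qquad D(G)=\Fc(G)-F(G).
\label{eq:D}
\end{equation}
The shifts are exact, so no Belief Propagation equation is involved. The error $D$ vanishes on trees and is additive over connected components. It is linear in the function $F$ on subgraphs of $G$, and it vanishes on any function that is a sum of constants attached to the sites and links present. We call such sums \emph{additive terms}.

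\begin{theorem}[cavity inequality]\label{th:ineq}
The inequality
\begin{equation}
\boxed{F(G)\le\Fc(G)}
\label{eq:main}
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(A)] Any graph and any temperature, for the Ising and Potts models with all $h_i\ge0$, and for the lattice gas with arbitrary $h_i$.
\item[(B)] Any graph at zero temperature, for the Ising model with arbitrary $h_i$.
\item[(C)] Any graph in which no two loops share a link, at any temperature, for the Ising model with arbitrary $h_i$.
\end{itemize}
\end{theorem}

On a given graph the lattice gas is an Ising model in arbitrary fields. However, removing a link means different things in the two descriptions, so (A) does not contain (B) or (C).

The shifts are local observables. For Ising spins,
\begin{equation}
e^{\beta\Delta F_{ij}}=\big\langle e^{-\beta J_{ij}\sigma_i\sigma_j}\big\rangle,\qquad
e^{\beta\Delta F_i}=\Big\langle\frac{1}{2\cosh\beta(h_i+\sum_jJ_{ij}\sigma_j)}\Big\rangle .
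\end{equation}
Thus Eq.~\eqref{eq:main} bounds the free energy of a sample using measurements at a single temperature.

Two zero field examples are useful; we write $t=\tanh\beta J$. On a loop, $\beta D=\log(1+\prod t_{ij})$, so the inequality would fail if the loop were frustrated. On the complete graph with four sites, the high temperature series of $G$, $G-ij$ and $G-i$ are $1+4t^3+3t^4$, $1+2t^3+t^4$ and $1+t^3$. They give $\beta(F_{\mathrm{Bethe}}-\Fc)=6t^6+O(t^7)$, so here Eq.~\eqref{eq:main} is stronger than the Bethe bound.

We now define the ensemble. For real $N>z$, draw a Poisson number of sites with mean $N$, and link each pair independently with probability $p=z/N$. Couplings and fields are two independent i.i.d.\ families with finite first moments. Write $\av{\cdot}$ for the average over all this disorder, and set
\begin{equation}
f(N)=\frac1N\av{F(G)},\qquad \mathcal D(N)=\av{D(G)} .
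\end{equation}

\begin{theorem}[monotonicity]\label{th:mono}
In cases (A) and (B), $f(N)$ is non-decreasing on $N>z$. Its limit $f_0$ is also the limit in the ER ensemble with a fixed number of sites. For every $N>z$,
\begin{equation}
\boxed{f_0-f(N)=\int_N^\infty\frac{\mathcal D(x)}{x^2}\,\dd x\ \ge\ \frac{z^3e^{-3z}}{6N}\av{D(\triangle)}\ \ge\ 0}
\label{eq:sumrule}
\end{equation}
where $\triangle$ is an isolated triangle.
\end{theorem}

\section{Computing the finite size correction with the cavity method}
\label{sec:cavity}

\subsection{An exact sum rule}

We deduce Theorem~\ref{th:mono} from Theorem~\ref{th:ineq}. The computation is the cavity increment of Refs.~\cite{MP,ASS}, which becomes exact in the Poisson ensemble.

Let $\Phi_n(p)$ be the mean free energy with exactly $n$ sites, and let $\Phi(N,p)$ be its Poisson average. Both $|\Phi_n|$ and $|\Phi_n'|$ are $O(n^2)$, so we may differentiate term by term. Removing a given site from an ER graph with $n$ sites leaves an ER graph with $n-1$ sites. Therefore
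\begin{equation}
N\partial_N\Phi=\sum_ne^{-N}\frac{N^n}{n!}\,n\,(\Phi_n-\Phi_{n-1})=\Big[\sum_i\Delta F_i\Big]_{\mathrm{av}},\qquad
p\,\partial_p\Phi=\Big[\sum_{ij\in G}\Delta F_{ij}\Big]_{\mathrm{av}} .
\end{equation}
Since $f(N)=\Phi(N,z/N)/N$, we obtain
\begin{equation}
f'(N)=\frac{N\partial_N\Phi-p\,\partial_p\Phi-\Phi}{N^2}=\frac{\mathcal D(N)}{N^2}.
\end{equation}

By Theorem~\ref{th:ineq} the right side is non-negative. As $f$ is bounded, it has a limit $f_0$, and integration gives the equality in Eq.~\eqref{eq:sumrule}. The bound $|\Phi_n-\Phi_{n-1}|\le C(1+np)$ shows that $\Phi(N,z/N)-\Phi_N(z/N)=O(\sqrt N)$ for integer $N$, so the two ensembles have the same limit.

Finally, every component contributes a non-negative amount to $D$. The mean number of isolated triangles is
\[
\frac{z^3}{6}\,e^{-N[1-(1-p)^3]}\ge\frac{z^3e^{-3z}}{6},
\]
and keeping only these components gives the lower bound. \qed

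\subsection{Comparison with the replica series}

Removing a link from a loop of length $L$ leaves a chain with $L-1$ links, and removing a site leaves one with $L-2$ links. The mean error on a loop in independent cavity fields is therefore
\begin{equation}
d_L=L(\phi^a_{L-1}-\phi^a_{L-2})-\phi^c_L .
\label{eq:dL}
\end{equation}
By case (C), $d_L\ge0$ at every temperature and for every distribution of the fields.

These are the terms of Eq.~\eqref{eq:f1} in our ensemble. Averaging over the number of sites formally adds $z\,\partial_zf_0+\frac12z^2\partial_z^2f_0$ to $f_1$. In the cavity formalism
\[
\partial_zf_0=\tfrac12(\phi_1^a-2\phi_0^a),\qquad z^2\partial_z^2f_0=\sum_{L\ge2}z^L(\phi^a_L-2\phi^a_{L-1}+\phi^a_{L-2}).
\]
The first three terms of Eq.~\eqref{eq:f1} then cancel, and the prediction becomes $-\sum_{L\ge3}z^Ld_L/2L$. This comparison is heuristic and is not used in any proof. One side of the prediction can be proved at all temperatures (Appendix~\ref{app:series}).

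\begin{proposition}\label{pr:series}
For the Ising model with constant $J>0$, constant $h>0$ and $\beta<\infty$,
\begin{equation}
\liminf_{N\to\infty}N\big(f_0-f(N)\big)\ge\sum_{L\ge3}\frac{z^L}{2L}\,d_L .
\end{equation}
\end{proposition}

\subsection{A fixed number of sites}

The sign can also be determined in the ensemble of Refs.~\cite{FL,DSG}. It has exactly $N$ sites and a Poisson number of links with mean $zN/2$, whose endpoints are independent and uniform. Let $\tilde f(N)$ be its mean free energy density. In Appendix~\ref{app:fixed} we prove the following reversed form of the spin glass bound.

\begin{proposition}\label{pr:fixed}
For the Ising model with $h_i\ge0$, at any temperature, $\tilde f(N)\le\tilde f(kN)\le f_0$ for all positive integers $N$ and $k$.
\end{proposition}

\section{Computing the free energy with matrix ranks}
\label{sec:rank}

We prove case (A) in two steps. We first establish the inequality for systems of linear equations, where it is a count of dimensions. We then show that the free energy of the ferromagnet is a limit of ranks of such systems on the same graph.

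\subsection{Linear systems}

Fix a finite set of sites and a finite set $\cA$ of interactions. Each $a\in\cA$ has a non-empty set of sites $\partial a$, and $\partial i$ denotes the set of interactions that involve $i$. Links have $|\partial a|=2$ and fields have $|\partial a|=1$. Let $\mathbb K$ be an infinite field of characteristic two.

Attach a finite dimensional $\mathbb K$-vector space $W_i$ to each site, and a subspace $V_a\subset\bigoplus_{i\in\partial a}W_i$ to each interaction. We call
\[
r(S)=\dim\sum_{a\in S}V_a,\qquad S\subset\cA,
\]
a \emph{local rank function}. Let $\cC$ be the closure of the set of functions $r/k$, with $r$ a local rank function and $k$ a positive integer. Direct sums show that $\cC$ is a closed convex cone. Its elements are non-decreasing in $S$ and vanish at $S=\emptyset$.

\begin{lemma}\label{le:linear}
Let $\rho\in\cC$ and $\ell(S)=\rho(\cA)-\rho(\cA\setminus S)$. Then
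\begin{equation}
\sum_i\ell(\partial i)-\sum_a(|\partial a|-1)\,\ell(a)\ \ge\ \rho(\cA).
\label{eq:linear}
\end{equation}
\end{lemma}

\pf It suffices to treat a local rank function $r$. Restricting linear functionals to the subspaces $V_a$ defines a map $\bigoplus_iW_i^*\to\bigoplus_aV_a^*$. Its image $Y$ has dimension $r(\cA)$. Let $Y_S$ consist of the vectors of $Y$ whose components outside $S$ vanish. The projection of $Y$ on those components has rank $r(\cA\setminus S)$, so $\dim Y_S=\ell(S)$.

A functional in $W_i^*$ vanishes on $V_a$ unless $a\in\partial i$. Hence the subspaces $Y_{\partial i}$ span $Y$. Now take the quotient by $\bigoplus_aY_{\{a\}}$. The image of $Y_{\partial i}$ in the quotient has dimension at most $\ell(\partial i)-\sum_{a\in\partial i}\ell(a)$. These images span the quotient, so
\[
r(\cA)-\sum_a\ell(a)\le\sum_i\Big[\ell(\partial i)-\sum_{a\in\partial i}\ell(a)\Big].
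\]
This is Eq.~\eqref{eq:linear}. \qed

In dual form, this count is a version of Tanner's bound on the rate of a code defined by local constraints~\cite{Tanner}.

\subsection{Thermal averages of ranks}

The main step is that $\cC$ is preserved by an annealed average.

\begin{lemma}\label{le:soft}
Let $\rho_0\in\cC$, and let $\omega\subset\cA$ contain each $a$ independently with probability $p_a\in[0,1)$. Then the function
\begin{equation}
\rho(S)=-\log\mathbb E_\omega\,e^{-\rho_0(\omega\cap S)}
\label{eq:soft}
\end{equation}
belongs to $\cC$.
\end{lemma}

\pf For $a\in\cA$ and $\theta\ge0$ define the truncation
\[
(T_{a,\theta}\rho)(S)=\min\{\rho(S),\ \rho(S\setminus a)+\theta\}.
\]
We first show that it maps $\cC$ into itself. Let $r$ be a local rank function and $\theta$ an integer. Choose $x_1,\dots,x_\theta\in V_a$ in turn. We require $x_m$ to avoid every subspace
\[
\sum_{b\in S}V_b+\mathrm{span}(x_1,\dots,x_{m-1}),\qquad a\notin S,
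\]
that does not contain $V_a$. This is possible because a vector space over an infinite field is not a finite union of proper subspaces. Each new vector raises the dimension by one until $V_a$ is covered. Replacing $V_a$ by the span of the $x_m$ therefore gives the local rank function $T_{a,\theta}r$.

A general $\rho\in\cC$ is a limit of functions $r/k$, and we may take $k\to\infty$ by repeating $r$. For real $\theta$, the function $T_{a,\theta}\rho$ is then the limit of $k^{-1}T_{a,\lfloor k\theta\rfloor}r$, so it belongs to $\cC$.

The average in Eq.~\eqref{eq:soft} can be taken one interaction at a time. The step for $a$ replaces $\rho\in\cC$ by
\[
\tilde\rho(S)=-\log\big[(1-p_a)e^{-\rho(S\setminus a)}+p_ae^{-\rho(S)}\big]=\rho(S\setminus a)+\gamma\big(\rho(S)-\rho(S\setminus a)\big),
\]
where $\gamma(x)=-\log(1-p_a+p_ae^{-x})$. On $[0,\infty)$ the derivative $\gamma'$ decreases from $p_a$ to $0$. There is thus a random variable $\Theta\ge0$ with $\mathbb P(\Theta>x)=\gamma'(x)$, and $\gamma(x)=\mathbb E\min(x,\Theta)$. Consequently
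\[
\tilde\rho=\mathbb E\,T_{a,\Theta}\rho .
\]
This is an average of elements of a closed convex set, so $\tilde\rho\in\cC$. \qed

Truncation by generic subspaces is a classical construction~\cite{Lovasz}. Writing the logarithm of a sum as an average of extrema, one variable at a time, is also the idea behind the identity of Hazan and Jaakkola~\cite{HJ} and the variational principle of Liu and Yin~\cite{LY}. What we add is that each step keeps the function linearly representable on the same graph.

\subsection{Application to ferromagnets}

Let $\beta<\infty$; zero temperature follows by taking a limit. In the Ising and Potts models with $h_i\ge0$, every Boltzmann factor equals $c_a(1-p_a+p_a\chi_a)$. Here $c_a>0$, $p_a\in[0,1)$, and $\chi_a$ indicates that the link or field $a$ is satisfied. Keep only the interactions in $S$ and expand the product~\cite{FK}. With $n$ sites, and $q=2$ for Ising spins,
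\begin{equation}
Z(S)=q^n\prod_{a\in S}c_a\ \mathbb E_\omega\,q^{-r(\omega\cap S)} .
\label{eq:FK}
\end{equation}
The number $n-r(\omega)$ counts the clusters of $\omega$ that contain no field. Equivalently, $r(\omega)$ is the rank in characteristic two of the vectors $\sum_{i\in\partial a}e_i$, $a\in\omega$. Hence $\rho_0=r\log q$ belongs to $\cC$.

For the lattice gas we take only the links as interactions, with $\chi_{ij}=n_in_j$. The same expansion gives $Z(S)=\prod_i(1+e^{\beta h_i})\prod_{a\in S}c_a\,\mathbb E_\omega e^{-\rho_0(\omega\cap S)}$, where
\[
\rho_0(\omega)=\sum_i\log(1+e^{-\beta h_i})\,\mathbf 1\{\omega\cap\partial i\ne\emptyset\}.
\]
Each indicator is a local rank function, obtained by taking $V_a=W_i=\mathbb K$ for $a\in\partial i$ and all other spaces zero. The coefficients are positive whatever the sign of $h_i$, so again $\rho_0\in\cC$.

In all three models $\beta F$ equals the function $\rho$ of Lemma~\ref{le:soft} plus additive terms. Removing the site $i$ corresponds to $S=\cA\setminus\partial i$. So $\beta D(G)$ is the difference of the two sides of Eq.~\eqref{eq:linear}, and case (A) is proved. \qed

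Equation~\eqref{eq:FK} also holds for Ising ferromagnets with multi-spin interactions, and it defines the random cluster model for real $q\ge1$. The proof covers these models too, with the weights $|\partial a|-1$ in Eq.~\eqref{eq:D}.

Since $\rho$ is a limit of rescaled ranks, it obeys every homogeneous linear inequality that holds for dimensions of sums of subspaces. Submodularity gives back the second Griffiths inequality~\cite{KS}. Ingleton's inequality~\cite{Ingleton}, which is not a consequence of submodularity, states that
\[
r(A)+r(B)+r(CE)+r(ABC)+r(ABE)\le r(AB)+r(AC)+r(AE)+r(BC)+r(BE),
\]
where juxtaposition denotes union. For disjoint sets the additive terms cancel, and we obtain a correlation inequality.

\begin{corollary}
In case (A), with $\beta<\infty$, let $A,B,C,E$ be disjoint sets of links. Let $Z_X$ be the partition function in which, among these links, only those of $X$ are present. Then
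\begin{equation}
Z_{AB}\,Z_{AC}\,Z_{AE}\,Z_{BC}\,Z_{BE}\ \le\ Z_A\,Z_B\,Z_{CE}\,Z_{ABC}\,Z_{ABE}.
\end{equation}
\end{corollary}

The remaining links and the fields may all be present: one adds them to each of the four sets before applying Ingleton's inequality.

\section{The Random Field Ising Model}
\label{sec:rfim}

With fields of both signs $F$ need not be submodular in the links, and the rank representation is lost. We use other arguments for cases (B) and (C).

\subsection{Zero temperature}

The function $-\cH$ is supermodular in $\sigma$, and maximizing over some variables preserves supermodularity~\cite{Topkis}. Let $i$ be a site with set of neighbours $K$. For $s=\pm1$ and $I\subset K$ define
\begin{equation}
g_s(I)=\max_\sigma\Big[-\cH_{G-i}(\sigma)+s\sum_{j\in I}J_{ij}\sigma_j\Big],\qquad
\delta_i(s)=g_s(\emptyset)-g_s(K)+\sum_{j\in K}\big[g_s(K)-g_s(K\setminus j)\big].
\end{equation}
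The expression being maximized is jointly supermodular in $(s\sigma,I)$. Hence $g_s$ is supermodular and $\delta_i(s)\ge0$. Case (B) follows from an exact formula: for any ground state $\sigma^*$,
\begin{equation}
D(G)=\sum_i\delta_i(\sigma_i^*).
\label{eq:T0}
\end{equation}

\pf Let $R_X=\cH_{G-X}(\sigma^*)-F(G-X)\ge0$ be the energy gained by relaxing $\sigma^*$ after $X$ is removed. The energy of the fixed configuration $\sigma^*$ is an additive term, so
\[
D=\sum_iR_i-\sum_{ij}R_{ij}.
\]
Let $R_{ij}^{(i)}$ be the gain in $G-ij$ when the spin $i$ is held at $s=\sigma_i^*$. Since $\sigma^*$ attains $g_s(K)$,
\[
R_i=g_s(\emptyset)-g_s(K)+s\sum_{j\in K}J_{ij}\sigma_j^*,\qquad
R_{ij}^{(i)}=g_s(K\setminus j)-g_s(K)+sJ_{ij}\sigma_j^* .
\]
Thus $R_i-\sum_jR^{(i)}_{ij}=\delta_i(\sigma_i^*)$. It remains to show that $R_{ij}=R_{ij}^{(i)}+R_{ij}^{(j)}$.

Let $\Lambda_{xy}$ be the largest gain in $G-ij$ subject to $\sigma_i=x\sigma_i^*$ and $\sigma_j=y\sigma_j^*$. When $x=y$ the link $ij$ would have the same energy as in $\sigma^*$, so $\Lambda_{++}=0$ and $\Lambda_{--}\le0$. Therefore
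\[
R_{ij}=\max(0,\Lambda_{+-},\Lambda_{-+}),\qquad R^{(i)}_{ij}=\max(0,\Lambda_{+-}),\qquad R^{(j)}_{ij}=\max(0,\Lambda_{-+}).
\]
If $\sigma_i^*\ne\sigma_j^*$, optimality of $\sigma^*$ gives $\Lambda_{+-},\Lambda_{-+}\le-2J_{ij}$. If $\sigma_i^*=\sigma_j^*$, supermodularity gives $\Lambda_{+-}+\Lambda_{-+}\le\Lambda_{++}+\Lambda_{--}\le0$. In either case at most one of the two is positive, which proves the claim. \qed

\subsection{The size of the correction}

For Gaussian fields, Ref.~\cite{Ferrari} predicts corrections to the ground state energy density of order $N^{-1}$, $N^{-2/3}$ and $N^{-1/2}$ below, at and above the critical coupling. Equation~\eqref{eq:T0} confines the correction between the two extreme orders at every coupling.

\begin{proposition}
Consider the RFIM at zero temperature, with constant $J>0$ and standard Gaussian fields. There is $c=c(z,J)>0$ such that, for $N\ge\max(2z,1)$,
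\begin{equation}
\frac cN\ \le\ f_0-f(N)\ \le\ \frac{4z^2J\sqrt{e^{J^2}-1}}{\sqrt N}.
\end{equation}
\end{proposition}

\pf On a triangle whose fields are small compared with $J$, we have $D=\sum_i|h_{\rm tot}-h_i|-2|h_{\rm tot}|$, with $h_{\rm tot}=h_1+h_2+h_3$. This is positive on an open set of fields, so the lower bound follows from Eq.~\eqref{eq:sumrule}.

For the upper bound, Eq.~\eqref{eq:T0} gives $\mathcal D(N)\le N\sum_{s=\pm1}\av{\delta_0(s)}$. Here $0$ is an extra site, linked with probability $p$ to each site of a graph drawn from the ensemble. Condition on this graph, and let $n$ be its size. Let $\bar g(x)$ be the mean of $g_s(I)$ over the fields and over a set $I$ that contains each site independently with probability $x$. The conditional mean of $\delta_0(s)$ is
\[
\bar g(0)-\bar g(p)+p\,\bar g'(p)=\int_0^px\,\bar g''(x)\,\dd x .
\]

Choosing $I$ amounts to giving the fields the density $1-x+xw(h)$ relative to the Gaussian, where $w(h)=e^{sJh-J^2/2}$. Now $\bar g'$ is a sum of $n$ terms. Each is the mean change of the maximum when one field is shifted by $sJ$, and this change is at most $J$ in modulus. Differentiating the term of the site $j$ inserts the factor
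\[
\sum_{k\ne j}\frac{w(h_k)-1}{1-x+xw(h_k)} .
\]
This is a sum of independent centred variables, each with variance at most $(e^{J^2}-1)/(1-x)$. For $x\le1/2$, the Cauchy-Schwarz inequality gives $|\bar g''(x)|\le Jn^{3/2}\sqrt{2(e^{J^2}-1)}$. Since $\av{n^{3/2}}\le N\sqrt{N+1}\le\sqrt2\,N^{3/2}$, we find
\[
\mathcal D(N)\le2z^2J\sqrt{(e^{J^2}-1)N}.
\]
Inserting this in Eq.~\eqref{eq:sumrule} completes the proof. \qed

\subsection{Positive temperature}

Suppose that $G$ is the union of two graphs $G_1$ and $G_2$ that share only a site $o$. Let $\hat G_1$ be $G_1$ with the cavity field due to $G_2$ added at $o$, and define $\hat G_2$ likewise. The shift of any link of $G_1$, or of any site of $G_1$ other than $o$, is the same in $G$ and in $\hat G_1$. The same holds for $G_2$. The remaining terms of $D(G)$ are
\[
\Delta F_o-F(G)=-F(G_1-o)-F(G_2-o).
\]
Hence $D(G)=D(\hat G_1)+D(\hat G_2)$.

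If no two loops share a link, repeated splitting reduces $G$ to isolated sites, single links and single loops. The first two have $D=0$. For a loop in arbitrary fields, Appendix~\ref{app:loop} proves that
\begin{equation}
\beta D\ge\log\Big(1+\frac{\lambda_-}{\lambda_+}\Big)\ge0,
\label{eq:loop}
\end{equation}
where $\lambda_+>\lambda_-\ge0$ are the eigenvalues of the product of the transfer matrices around the loop. This proves case (C). \qed

\section{Summary and Conclusions}

When the number of sites is Poisson, the finite size correction on an ER graph is an integral of the mean error of the cavity formula. We proved that this error is non-negative, graph by graph, for Ising and Potts ferromagnets in aligned fields, for the attractive lattice gas, and for the RFIM at zero temperature. For these models a finite system gives a lower bound on the infinite volume free energy density, and the bound improves with the size. No assumption on the phase or on the decay of correlations is needed. The cavity inequality itself also applies to finite dimensional lattices.

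The main case left open is the RFIM at positive temperature on general graphs. We conjecture that Eq.~\eqref{eq:main} holds there too, as it does at zero temperature and on single loops. Monotonicity would follow at once. We have also not proved that Proposition~\ref{pr:series} is an equality, nor that $\tilde f(N)$ is monotone between sizes that do not divide each other.

\appendix

\section{The inequality on a loop}
\label{app:loop}

We absorb $\beta$ into the couplings and fields. By continuity we may assume $t_i=\tanh J_{i,i+1}>0$. Up to additive terms, $Z=\mathrm{Tr}\,(\mathsf H_1\mathsf T_1\cdots\mathsf H_L\mathsf T_L)$, where
\[
\mathsf H_i=\mathrm{diag}(e^{h_i},e^{-h_i}),\qquad \mathsf T_i(\sigma,\sigma')=\tfrac12(1+t_i\sigma\sigma').
\]
The product has positive entries and positive determinant, so $\epsilon=\lambda_-/\lambda_+\in(0,1)$.

Let $\mathsf M_i$ be the cyclic rotation of the product that begins with $\mathsf H_i$. Write its left and right Perron vectors as $l_i=e^{a_i\sigma}$ and $r_i=e^{(h_i+b_i)\sigma}$. Then
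\[
\tanh a_{i+1}=t_i\tanh(h_i+a_i),\qquad \tanh b_i=t_i\tanh(h_{i+1}+b_{i+1}),\qquad
\lambda_+=\prod_i\frac{\cosh(h_i+b_i)}{\cosh b_i},
\]
and $\mathsf M_i=\lambda_+[\epsilon\,\mathbb I+(1-\epsilon)\,r_il_i^T/l_i^Tr_i]$. Put $M_i=h_i+a_i+b_i$ and
\[
\eta_i=\tanh a_i\tanh(h_i+b_i),\qquad
\kappa_i=\frac{\sinh(h_i+a_i)\sinh(h_i+b_i)}{\cosh a_i\cosh b_i}=\frac{\cosh h_i\cosh M_i}{\cosh a_i\cosh b_i}-1 .
\]
The recursions also give $\eta_{i+1}=\tanh(h_i+a_i)\tanh b_i$. The vector $\mathbf 1=(1,1)^T$ is fixed by every $\mathsf T_i$, so
\[
Z\big(G-(i-1,i)\big)=\mathbf 1^T\mathsf M_i\mathbf 1=2\lambda_+\frac{1+\epsilon\eta_i}{1+\eta_i},\qquad
Z(G-i)=\mathbf 1^T\mathsf H_i^{-1}\mathsf M_i\mathbf 1=2\lambda_+\cosh h_i\,\frac{1+\epsilon\kappa_i}{1+\kappa_i}.
\]
We have $(1+\eta_i)\cosh h_i/(1+\kappa_i)=\cosh b_i/\cosh(h_i+b_i)$, and the product of these factors is $1/\lambda_+$. With $\Psi(x)=\log(1+\epsilon x)$, it follows that
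\begin{equation}
\beta D=\log(1+\epsilon)+\sum_i\Big[\Psi(\kappa_i)-\tfrac12\Psi(\eta_i)-\tfrac12\Psi(\eta_{i+1})\Big].
\label{eq:loopsum}
\end{equation}
Single brackets can be negative. We bound each of them below by the increment of a potential that does not increase along links.

\medskip\noindent\textit{Across a site.} Fix $M=M_i$ and set
\[
u(x)=\frac{\sinh(M-x)}{\cosh x},\qquad v(y)=\frac{\sinh y}{\cosh(M-y)},\qquad \Gamma(x,y)=\Psi\big(u(x)v(y)\big).
\]
The function $\Gamma$ is well defined, because $1+u(x)v(y)=\cosh(y-x)\cosh M/[\cosh x\cosh(M-y)]>0$. At $x=a_i$ and $y=a_i+h_i$, the bracket in Eq.~\eqref{eq:loopsum} is $\Gamma(x,y)-\frac12\Gamma(x,x)-\frac12\Gamma(y,y)$.

Since $u'=-\cosh M/\cosh^2x$ and $v'=\cosh M/\cosh^2(M-y)$, we have $\partial_1\partial_2\Gamma=\epsilon u'v'/(1+\epsilon uv)^2<0$. For either order of $x$ and $y$ this implies
\[
2\Gamma(x,y)-\Gamma(x,x)-\Gamma(y,y)=\int_x^y\big[\partial_2\Gamma(x,\xi)-\partial_1\Gamma(\xi,y)\big]\dd\xi\ \ge\int_x^y(\partial_2\Gamma-\partial_1\Gamma)(\xi,\xi)\,\dd\xi .
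\]
The last integrand equals $Q(\eta)\tanh M$, where, with $U=2\xi-M$,
\[
Q(\eta)=\frac{\epsilon(1+\eta)^2}{1+\epsilon\eta},\qquad
\eta=\eta(M,U)=\tanh\xi\,\tanh(M-\xi)=\frac{\cosh M-\cosh U}{\cosh M+\cosh U}.
\]
Define
\[
P(M,U)=\frac{\tanh M}{4}\int_0^UQ\big(\eta(M,U')\big)\dd U',\qquad U_i^\pm=a_i-b_i\pm h_i .
\]
We have shown that the $i$-th bracket is at least $P(M_i,U_i^+)-P(M_i,U_i^-)$.

\medskip\noindent\textit{Along a link.} The function $Q$ is positive and increasing on $(-1,1)$, and $\eta$ increases with $|M|$. Hence $\partial_UP$ has the sign of $M$, and $\partial_MP$ has the sign of $U$. Consider the path
\[
\tanh X=e^{-2\tau}\tanh(h_i+a_i),\qquad \tanh Y=e^{2\tau}\tanh b_i,\qquad 0\le\tau\le-\tfrac12\log t_i .
\]
In the coordinates $M=X+Y$ and $U=X-Y$, it runs from $(M_i,U_i^+)$ to $(M_{i+1},U_{i+1}^-)$. Along it
\[
\dot M=-2\cosh M\sinh U,\qquad \dot U=-2\sinh M\cosh U,
\]
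so $\dot P\le0$. Thus $P(M_{i+1},U_{i+1}^-)\le P(M_i,U_i^+)$. Summing around the loop shows that the sum in Eq.~\eqref{eq:loopsum} is non-negative, which is Eq.~\eqref{eq:loop}. \qed

\section{The loop series as a lower bound}
\label{app:series}

We prove Proposition~\ref{pr:series}. For a set $U$ of sites put
\[
d(U)=\sum_{i\in U}\Delta F_i-\sum_{ij\subset U}\Delta F_{ij}-\Delta F_U .
\]
Given disjoint sets $U_1,U_2,\dots$, regard each of them as a single site, with vector space $\bigoplus_{i\in U_k}W_i$. Local rank functions remain local, so Lemma~\ref{le:linear} applies to the merged system. It gives
\begin{equation}
D(G)\ge\sum_kd(U_k).
\label{eq:blocks}
\end{equation}
Each shift in $d(U)$ is $\beta^{-1}$ times the logarithm of a Gibbs average of a positive function of the spins in $U$ and their neighbours. So $d(U)$ is a continuous function of the law of these spins, and it is bounded by $C\sum_{i\in U}\deg i$ for every such law.

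Fix integers $m>L_0\ge3$. Apply Eq.~\eqref{eq:blocks} to the loops of length at most $L_0$ whose neighbourhood of radius $m$ contains no other loop. These loops are disjoint. By the Griffiths inequalities~\cite{KS}, the mean of any product of the spins above lies between its values in that neighbourhood with free and with plus boundary conditions. Let $d_m(U)$ be the infimum of $d(U)$ over all laws that obey these bounds. It depends only on the neighbourhood.

The mean number of loops of length $L$ is $z^L/2L$. As $N\to\infty$, the neighbourhood of such a loop converges in total variation to a loop with independent Poisson Galton-Watson trees of depth $m$ attached to its sites. The degree bound gives uniform integrability. Hence
\[
\liminf_{N\to\infty}\mathcal D(N)\ge\sum_{L=3}^{L_0}\frac{z^L}{2L}\,\mathbb E_L\,d_m(U),
\]
where $\mathbb E_L$ averages over these trees.

For $h>0$ the cavity equation has a unique solution supported on $[0,\infty)$ (Ref.~\cite{DM}, Lemma~2.3). The cavity fields with free and plus boundary conditions are monotone in $m$ and ordered, so they have the same limit almost surely. Thus $d_m(U)$ converges to the value of $d(U)$ for a loop in independent cavity fields. This value is $D$ of that loop, since the constants produced by summing over the trees cancel. By dominated convergence, $\mathbb E_Ld_m(U)\to d_L$. Letting $L_0\to\infty$ and using Eq.~\eqref{eq:sumrule} proves the proposition. \qed

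\section{The ensemble with a fixed number of sites}
\label{app:fixed}

We prove Proposition~\ref{pr:fixed} for $\beta<\infty$; zero temperature follows by taking a limit. Two known results are needed.
\begin{itemize}
\item If $\tilde G$ is a $k$-fold cover of a ferromagnetic Ising model $G$, with the couplings and fields copied from $G$, then $Z(\tilde G)\le Z(G)^k$~\cite{Ru1}.
\item If $g$ is supermodular and $X_1,\dots,X_k$ are i.i.d., then $\mathbb Eg(X_1,\dots,X_k)\le\mathbb Eg(X_1,\dots,X_1)$, provided the means exist~\cite{Lorentz}.
\end{itemize}

The total couplings of the ordered pairs $(i,j)$ are independent compound Poisson variables of rate $z/2N$. Write each of them as $\sum_{s\in\mathbb Z_k}X_{ijs}$, with independent summands of rate $z/2Nk$. Build $\tilde G$ on the sites $(i,t)$, $t\in\mathbb Z_k$. Give $(i,t)$ the field $h_i$, and couple it to $(j,t+s)$ with strength $X_{ijs}$. The first result gives $Z(\tilde G)\le Z(G)^k$. For the terms with $i=j$, which are constants in $G$, we simply bound the product of the two spins by one.

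Each variable $X_{ijs}$ or $h_i$ occurs $k$ times in $\tilde G$. Replacing its occurrences by independent copies produces exactly the ensemble with $kN$ sites. By the Griffiths inequalities, $\log Z$ is supermodular in the non-negative couplings and fields. The second result, applied to one variable at a time, shows that the replacement does not increase the mean of $\log Z$. Therefore $\tilde f(kN)\ge\tilde f(N)$.

Finally, this ensemble can be coupled to the ER graph with $N$ sites so that the two differ by $O(1)$ links on average. Hence $\tilde f(N)\to f_0$, and letting $k\to\infty$ gives $\tilde f(N)\le f_0$ for every $N$. \qed

\end{document}
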